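\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}

\title{Short Proofs for Constrained Multi-Agent Path Finding on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ardizzoni, Consolini, Locatelli and Saccani introduced $\C$-MP and $\C$-MAPF, versions of Motion Planning and Multi-Agent Path Finding in which given vertex subsets have bounded capacity. They showed that both problems are NP-hard, that an unconstrained plan on a reduced graph $G_W$ lifts to a constrained plan on the original graph, and that finding a largest $W$ with $G_W$ strongly connected is strongly NP-hard. We reprove these results in full, each in a few lines. The lifting theorem follows from one set inclusion and needs no connectivity. The hardness of maximizing $W$ needs no gadget and no weights, since on a complete digraph that problem contains Maximum Independent Set. A single instance, adapted from a known reduction for token jumping, handles both planning problems.
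\end{abstract}

\section{Introduction}
We consider agents that move one at a time along the arcs of a digraph $G$, without ever sharing a vertex. In Motion Planning (MP), one marked agent has a target. In Multi-Agent Path Finding (MAPF), every agent has one. To model large vehicles and safety distances in a warehouse, Ardizzoni, Consolini, Locatelli and Saccani~\cite{ACLS} also require that the set of occupied vertices always belong to a family $\C$, closed under taking subsets. The resulting problems are $\C$-MP and $\C$-MAPF.

After proving these problems NP-hard, they propose to select a set $W\in\C$ of resting places and to plan, without constraints, on a \emph{reduced graph} $G_W$. Their two theorems concern this method. The first states that a plan on $G_W$ can be converted into a constrained plan on $G$. The second states that $\C$-MIS, the problem of finding a largest $W$ for which $G_W$ is strongly connected, is strongly NP-hard.

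\medskip\noindent
{\bf Statement of contribution}

\medskip\noindent
1) We obtain the NP-hardness of $\C$-MP and $\C$-MAPF from one instance, with no variable or clause gadgets (Proposition~\ref{prop:hard}).

\medskip\noindent
2) We prove the lifting theorem directly, for every $W\in\C$ containing the initial and final positions (Theorem~\ref{thm:lift}). In~\cite{ACLS}, the existence of lifts is derived from a chain of results on vertex contractions, which shows that strong connectivity of $G_W$ passes to subsets of $W$. We need neither that chain nor strong connectivity.

\medskip\noindent
3) We prove that $\C$-MIS is strongly NP-hard by taking $G$ complete (Theorem~\ref{thm:mis}). The proof in~\cite{ACLS} starts from the same classical problem, but adds an auxiliary vertex and a weighted knapsack constraint that depends on the solution size. We remove both. As a result, hardness holds with unweighted constraints on two vertices each, and inapproximability follows too (Corollary~\ref{cor:approx}).

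\medskip\noindent
The only outside result used in these three proofs is the NP-completeness of the classical Independent Set problem.

\medskip\noindent
{\bf Comparison with existing literature.}
The problems, the reduced graph and the three results are due to~\cite{ACLS}. Our comparisons of proofs refer to the 2022 preprint of that work.

When $G$ is complete, the agents are unlabeled and the constraints forbid pairs of vertices, $\C$-MAPF is the \emph{token jumping} problem, which is known to be PSPACE-complete (see the survey~\cite{survey}). Token jumping also has a short reduction from Independent Set, in which a complete bipartite graph $K_{k+1,k+1}$ forces $k$ tokens to stand in the input graph at the same time (\cite{MNRSS,Ito}; see \cite[Section~3.1]{survey}). Proposition~\ref{prop:hard} borrows this idea. It replaces the bipartite graph by a single vertex that conflicts with all initial positions, a device taken from the 3-SAT reduction in~\cite{ACLS}. For $\C$-MAPF alone, this gives a smaller instance than the token jumping reduction, but an argument of about the same length, and we claim no further simplification there. We know of no earlier proofs of the two theorems of~\cite{ACLS} other than those of its authors.

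The NP-hardness of $\C$-MAPF also follows from that of unconstrained MAPF on digraphs~\cite{Nebel}. For disk-shaped agents in the plane, MAPF is NP-hard~\cite{AY} and in fact PSPACE-complete~\cite{ZKY}. Agents that step aside and then return home, as ours do, also appear in~\cite{AY}. Finally, \cite{GuoYu} proves the NP-hardness of a problem related to $\C$-MIS, which has no capacities but asks that any two selected vertices be joined by a path avoiding the others.

\medskip\noindent
{\bf Notation.}
Digraphs are finite and have no loops. An undirected edge stands for two opposite arcs. A \emph{path} is a directed walk without repeated vertices, and its \emph{inner} vertices are those other than its two ends. Since~\cite{ACLS} gives the word ``independent'' another meaning, we call a vertex subset of an undirected graph $H=(U,F)$ \emph{stable} if it contains no edge. We write $\alpha(H)$ for the largest size of a stable set. Given $H$ and an integer $1\le k\le |U|$, deciding whether $\alpha(H)\ge k$ is NP-complete~\cite[Problem GT20]{GJ}.

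\section{Problem Definition}
We use the model of~\cite{ACLS}. Let $G=(V,E)$ be a digraph and $P$ a set of agents, called \emph{pebbles}. A \emph{configuration} is an injective map $\A:P\to V$. An arc $(u,v)$ is a legal \emph{move} if $u$ is occupied and $v$ is empty, and its effect is to transfer the pebble from $u$ to $v$. A \emph{plan} from $\A$ is a sequence of moves, each legal when its turn comes.

\begin{defn}
A \emph{constraint set} is a family $\C$ of subsets of $V$ that contains $\emptyset$ and is closed under taking subsets. A plan is \emph{consistent} with $\C$ if the set of occupied vertices belongs to $\C$ initially and after every move.
\end{defn}

As an input, $\C$ is described by a list of pairs $(S,b)$, each imposing $|X\cap S|\le b$ on the sets $X\in\C$. Weighted inequalities are also allowed in~\cite{ACLS}. Our hardness proofs use only constraints $(\{x,y\},1)$, which we call \emph{forbidden pairs}, so they apply to both encodings.

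\begin{defn}[$\C$-MP]
Given $G$, $\C$, a configuration $\A^s$, a marked pebble and a vertex $t$, find a consistent plan from $\A^s$ that ends with the marked pebble on $t$.
\end{defn}

\begin{defn}[$\C$-MAPF]
Given $G$, $\C$ and configurations $\A^s,\A^t$, find a consistent plan from $\A^s$ that ends in $\A^t$.
\end{defn}

We denote this instance by $\langle G,\A^s,\A^t,\C\rangle$. Dropping consistency gives the MAPF instance $\langle G,\A^s,\A^t\rangle$. In the \emph{unlabeled} variant, one asks only that the final set of occupied vertices be $\A^t(P)$. All proofs below hold for both variants.

\section{Complexity of planning with additional constraints}
Figure~\ref{fig:gate} shows the idea when $H$ is the path $abc$. The pebble on $o_0$ can reach $t$ only through $q$, which conflicts with every initial position. The other two pebbles must therefore wait in $H$ at the same time, and they can do so only on a stable set, here $\{a,c\}$.

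\begin{figure}[h!]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=6.5mm,inner sep=0pt}]
\node[v] (a) at (0,1.3) {$a$};
\node[v] (b) at (1.3,1.3) {$b$};
\node[v] (c) at (2.6,1.3) {$c$};
\node[v] (o1) at (0,0) {$o_1$};
\node[v] (o2) at (2.6,0) {$o_2$};
\node[v] (o0) at (-1.2,-1.2) {$o_0$};
\node[v] (q) at (1.3,-1.2) {$q$};
\node[v] (t) at (3.8,-1.2) {$t$};
\draw[dashed] (a)--(b);
\draw[dashed] (b)--(c);
\draw[dashed] (q)--(o1);
\draw[dashed] (q)--(o2);
\draw[dashed] (q) to[bend left=25] (o0);
\draw[<->,thick] (o1)--(a);
\draw[<->,thick] (o2)--(c);
\draw[->,thick] (o0)--(q);
\draw[->,thick] (q)--(t);
\end{tikzpicture}
\caption{An instance with $k=2$. Dashed lines are forbidden pairs. Only the arcs used by the plan are drawn.}
\label{fig:gate}
\end{figure}

\begin{prop}\label{prop:hard}
Deciding the feasibility of $\C$-MP and of $\C$-MAPF is NP-hard, even if $G$ is a connected undirected graph and all constraints are forbidden pairs.
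\end{prop}

\begin{proof}
Given $H=(U,F)$ and $k\le|U|$, take new vertices $o_0,\ldots,o_k,q,t$. Let $G$ be the complete graph on $U\cup\{o_0,\ldots,o_k,q\}$, with $t$ joined only to $q$. Forbid the edges of $H$ and the pairs $\{q,o_i\}$, $0\le i\le k$. Pebble $p_i$ starts on $o_i$, and $p_0$ has target $t$. In the $\C$-MAPF instance, every other pebble has its initial position as target. The construction takes polynomial time.

If $H$ has a stable set of size $k$, move $p_1,\ldots,p_k$ onto it, move $p_0$ along $o_0\,q\,t$, and move $p_1,\ldots,p_k$ back. The occupied part of $U$ is always stable, and $q$ is occupied only while all the $o_i$ are empty. Hence this plan solves both instances.

Conversely, a solution of either instance moves some pebble onto $t$. Just before the first such move, $t$ is empty and $q$ is occupied, so all the $o_i$ are empty. The other $k$ pebbles are then in $U$, where they occupy a stable set.
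\end{proof}

\begin{rem}
The $\C$-MP instances in~\cite{ACLS} are acyclic, and this case is covered as well. Keep only the arcs $(o_0,q)$, $(q,t)$ and $(o_i,u)$ for $i\ge1$ and $u\in U$. The plan above uses no other arc until $p_0$ reaches $t$, and deleting arcs creates no new solutions.
\end{rem}

\section{Reduction of $\C$-MAPF to MAPF}
An arc $(u,v)$ of the reduced graph records that a pebble can travel from $u$ to $v$ even when the rest of $W$ is full. We restate the definitions of~\cite{ACLS}.

\begin{defn}\label{def:red}
Let $W\in\C$. The \emph{reduced graph} $G_W$ has vertex set $W$. For distinct $u,v\in W$, it contains the arc $(u,v)$ if and only if $G$ has a path from $u$ to $v$ whose inner vertices $x$ all satisfy
\begin{equation}\label{eq:safe}
x\notin W\quad\text{and}\quad (W\setminus\{u,v\})\cup\{x\}\in\C.
\end{equation}
A set $W\in\C$ is \emph{independent} on $(G,\C)$ if it is empty or $G_W$ is strongly connected.
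\end{defn}

\begin{defn}
Let $(u,v)$ be a legal move on $G_W$ in a configuration $\A$ with $\A(P)\subseteq W$. A \emph{lift} of this move is a walk from $u$ to $v$ in $G$ whose arcs form a plan from $\A$ consistent with $\C$.
\end{defn}

The first theorem of~\cite{ACLS} is the case of the following statement in which $W$ is independent.

\begin{thm}\label{thm:lift}
Let $G$ be a digraph, $\C$ a constraint set, and $W\in\C$ a set containing $\A^s(P)\cup\A^t(P)$. Suppose that $e_1\cdots e_m$ solves $\langle G_W,\A^s,\A^t\rangle$. Then every move $e_i$ has a lift, and replacing each move by any of its lifts gives a solution of $\langle G,\A^s,\A^t,\C\rangle$.
\end{thm}

\begin{proof}
When $e_i=(u,v)$ is played, $u$ holds the moving pebble and $v$ is empty, so the other pebbles occupy a set $X\subseteq W\setminus\{u,v\}$. Take a path from $u$ to $v$ as in Definition~\ref{def:red}. Each vertex $x$ of this path lies outside $X$ and satisfies
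\[
X\cup\{x\}\ \subseteq\ (W\setminus\{u,v\})\cup\{x\}\ \in\ \C,
\]
by~\eqref{eq:safe} if $x$ is inner, and because $W\in\C$ if $x$ is an end. Thus $X\cup\{x\}\in\C$, and the path is a lift.

Any lift of $e_i$ carries one pebble from $u$ to $v$ and moves no other, so it has the same effect as $e_i$. The lifts therefore concatenate to a consistent plan with the same final configuration as $e_1\cdots e_m$.
\end{proof}

\subsection{Independent sets of largest cardinality}
Since the pebbles rest only on $W$, one would like this set to be large.

\begin{defn}[$\C$-MIS]
Given $G$, $\C$ and $W_0\in\C$, find a largest set that contains $W_0$ and is independent on $(G,\C)$.
\end{defn}

The input graph of Independent Set is needed only to define the constraints. We are free to choose $G$ so that strong connectivity is automatic.

\begin{thm}\label{thm:mis}
$\C$-MIS is strongly NP-hard, even if $G$ is complete, $W_0=\emptyset$ and all constraints are forbidden pairs.
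\end{thm}

\begin{proof}
Given $H=(U,F)$, let $G$ be the complete digraph on $U$ and forbid the edges of $H$. Then $\C$ is the family of stable sets of $H$. A single arc is a path without inner vertices, so $G_W$ is complete for every $W\in\C$. Hence the independent sets on $(G,\C)$ are exactly the stable sets of $H$, and the optimum is $\alpha(H)$. The instance is built in polynomial time and all its capacities equal $1$, so the hardness is strong.
\end{proof}

\begin{cor}\label{cor:approx}
Let $\varepsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates $\C$-MIS within a factor $|V|^{1-\varepsilon}$.
\end{cor}

\begin{proof}
For every $\varepsilon>0$, it is NP-hard to approximate the largest clique of an $n$-vertex graph within $n^{1-\varepsilon}$~\cite{Zuckerman}. By complementation, the same holds for stable sets. The reduction above preserves the vertex set and the feasible solutions.
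\end{proof}

\begin{rem}
The graph $G$ need not be dense. Keep the same forbidden pairs, and let $G$ be any graph on $U\cup\{q\}$ in which a new, unconstrained vertex $q$ is adjacent to all of $U$. Every $W\in\C$ is again independent. Indeed, if $q\in W$, then $G_W$ contains a spanning star, and otherwise the paths $u\,q\,v$ make $G_W$ complete. The optimum is thus $\alpha(H)+1$. So $\C$-MIS is strongly NP-hard on stars, and also on the graphs used in~\cite{ACLS}, namely $H$ with a vertex joined to all others.
\end{rem}

\section{Conclusion and future works}
The lifting theorem of~\cite{ACLS} depends only on the closure of $\C$ under subsets. The hardness results depend only on the fact that forbidden pairs describe the stable sets of an arbitrary graph. In our instances, these pairs are chosen separately from the graph on which the agents move. The proofs therefore do not address the more structured case, tested experimentally in~\cite{ACLS}, in which $G$ is a grid and the forbidden pairs are its own edges.

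\end{document}
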